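\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\A}{\mathcal A}
\newcommand{\CC}{\mathcal C}
\newcommand{\ind}{\mathbf 1}

\begin{document}
\title{Recovering the law and the extremes of a periodically controlled sequence with informative failures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract:} Measuring devices often fail because of the very values they should record. The law of a sequence observed in this way is in general not identifiable. We show that a periodic control, which guarantees only that the value at each multiple of $T$ is recorded, can remove this obstacle. Suppose that lost values can be told from recorded ones. Suppose also that the probability of completing a period without failure is an unknown positive function of the values preceding the next control, lost or not, which is the same in all periods and has summable memory. Then the law of the data determines this function and the law of any stationary ergodic underlying sequence, and so its extremal index if it has one. No parametric, Markov, mixing or completeness assumption is needed.

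If moreover each control repairs the device, the sequence of periods is ergodic, and the function has finite memory, is bounded below and lies in a known compact class, then one trajectory suffices for consistent estimation. A recursively weighted runs estimator, with fixed or slowly growing run length, then approaches the runs estimator of the complete data. For regular parametric mechanisms and summable strong mixing coefficients we obtain polynomial rates. They are the usual square-root rates if the run length is fixed and the lower bound exceeds $(3-\sqrt5)/2$. Identification can fail without the control, if failures depend on the next controlled value, or if their memory does not fade.

{\bf Résumé:} Nous étudions une suite stationnaire ergodique, enregistrée à coup sûr aux instants multiples de $T$, dont les autres valeurs peuvent être perdues à cause de pannes qui dépendent de la suite elle-même. Supposons que les pertes soient repérables et que le mécanisme d'enregistrement, inconnu, soit positif, homogène, à mémoire sommable et n'anticipe pas le prochain contrôle. La loi des données détermine alors celle de la suite, donc son indice extrémal s'il existe. Sous des hypothèses supplémentaires, nous construisons des estimateurs convergents à partir d'une seule trajectoire et nous majorons leur erreur.
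\end{quote}

\section{Introduction and preliminary results}

A river gauge may be put out of service by a flood, and a temperature sensor by overheating. The gaps in the record are then caused by the events that an extreme value analysis sets out to describe. Such failures are called informative, or missing not at random (Rubin 1976).

The extreme value theory of incomplete stationary sequences has mostly been developed for failures that are independent of the values. This is the setting of Weissman and Cohen (1995), Hall and H\"usler (2006) and Mladenovi\'c and Piterbarg (2006), and of the imputation models of Ferreira {\it et al.} (2019) and Ferreira and Ferreira (2022).

Without that independence, different laws can produce identically distributed data. In graphical models, identification fails as soon as a value influences its own loss, unless further restrictions are imposed (Nabi {\it et al.} 2020). Several restrictions have been used. Diggle and Kenward (1994) work with parametric models. Hirano {\it et al.} (2001) combine a refreshment sample with an additive mechanism. D'Haultf{\oe}uille (2010) and Miao and Tchetgen Tchetgen (2016) use a shadow variable, which does not affect the failures and, for nonparametric identification, must be related to the lost value by a completeness condition. Li {\it et al.} (2022) extend this to several outcomes, again under completeness, when the loss of each outcome depends on no outcome but itself. Sasaki (2015) treats selection in dynamic panels through proxy variables.

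We start from the model of Ferreira {\it et al.} (2019). Let $\{X_n\}_{n\in\mathbb Z}$ be a strictly stationary real sequence. For $n\ge0$, put $U_n=1$ if $X_n$ is recorded and $U_n=0$ otherwise. A control with period $T\ge2$ ensures that $U_{kT}=1$ for all $k$. For positive $X_n$, those authors study the imputed sequence
\begin{equation}\label{Y}
Y_0=X_0,\qquad Y_n=U_nX_n+(1-U_n)\bigvee_{i=T\lfloor (n-1)/T\rfloor}^{n-1}U_iX_i,\quad n\ge1,
\end{equation}
when the remaining $U_n$ are independent Bernoulli$(p)$ variables, independent of $\{X_n\}$. They estimate $p$ and relate the extremal indices of the two sequences.

Our aim is to show that their control makes the independence of failures and values unnecessary. We suppose throughout that the pairs $(U_n,U_nX_n)$ are observed, so the imputation rule plays no further role. If $\{X_n\}$ has no ties, these pairs can be read from (\ref{Y}): $U_n=0$ exactly when $Y_n$ equals the largest of the preceding $Y_i$ from the last control onwards.

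Let $P$ be the law of $X=\{X_n\}$ on $\Omega=\mathbb R^{\mathbb Z}$, let $(Sx)_n=x_{n+1}$, and let $\F_i^j$ be generated by the coordinates $x_i,\ldots,x_j$. Put $\G_m=\F_1^{mT}$. The $k$th period is $I_k=\{(k-1)T+1,\ldots,kT\}$, and $V_k=\prod_{i\in I_k}U_i$ indicates that it is complete. Define
\begin{equation}\label{lambda}
p_m(x)=\Pr(V_1=\cdots=V_m=1\mid X=x),\qquad \lambda_m(A)=E_P[p_m\ind_A],\quad A\in\G_m.
\end{equation}
The measures $\lambda_m$ are determined by the law of the data. Our assumption on the failures is the following.

\medskip\noindent{\bf Condition (F)} (fading memory). {\it There are an integer $L\ge1$, a summable sequence $\delta_l\ge0$, and measurable functions $a,a^{(l)}:\Omega\to\,]0,1]$, with $a^{(l)}$ being $\F_{1-lT}^{-1}$-measurable, such that for all $l\ge L$}
\begin{align}
&|\log a-\log a^{(l)}|\le\delta_l\quad\text{on }\Omega,\label{F1}\\
&p_l>0\quad\text{and}\quad\bigl|\log(p_{l+1}/p_l)-\log a\circ S^{(l+1)T}\bigr|\le\delta_l\quad P\text{-a.s.}\label{F2}
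\end{align}

We call $a$ the {\it mechanism} and write $a_k=a(S^{kT}X)$. After a long stretch without failures, period $k$ is complete with probability close to $a_k$, an unknown function of $X_{kT-1},X_{kT-2},\ldots$. The exclusion of $X_{kT},X_{kT+1},\ldots$ is a weak form of the non-future dependence of Kenward {\it et al.} (2003). For instance, (F) holds with $\delta_l=0$ if, at uncontrolled instants,
\[
\Pr(U_n=1\mid X,U_0,\ldots,U_{n-1})=\pi_{n\bmod T}(X_{n-q},\ldots,X_n;\,U_{n-q},\ldots,U_{n-1})
\]
for some $q$ and arbitrary positive measurable functions $\pi_j$, with $U_i=1$ for $i<0$.

For estimation we shall suppose that the control also repairs the device, so that earlier failures have no effect on later ones.

\medskip\noindent{\bf Condition (R)} (repair). {\it Given $X$, the $V_k$ are independent with $\Pr(V_k=1\mid X)=a_k$, where $a$ is $\F_{1-2T}^{-1}$-measurable and $\varepsilon\le a\le1$ for some $\varepsilon\in\,]0,1[$.}

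\medskip Condition (R) implies (F). A longer finite memory reduces to (R) on replacing $T$ by a multiple $qT$ and $\varepsilon$ by $\varepsilon^q$. The model of Ferreira {\it et al.} (2019) is the case $a\equiv p^{T-1}$.

\begin{example}\label{ex1}
Let $\{Z_n\}$ be i.i.d.\ unit Fr\'echet variables, $0<t<1$, and let $X_n=tX_{n-1}\vee(1-t)Z_n$ be the stationary max-autoregressive (ARMAX) sequence. Its extremal index is $1-t$ (Alpuim 1989). Take $T=2$ and a known level $x_*>0$. Given $X$, the values at odd instants are lost independently, with probabilities
\[
\beta_1+\beta_2\ind\{X_n>x_*\}+\beta_3\ind\{X_n>2(X_{n-1}\vee X_{n-2})\},
\]
where $\beta\in\,]0,1/5[^3$ is unknown. The last term affects the jumps with which clusters of high values begin. It involves two values, $X_n$ and $X_{n-2}$, that may both be lost. Condition (R) holds with $\varepsilon=2/5$. The example is continued in Section 3.
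\end{example}

Our main result, Theorem \ref{ident}, states that under (F) the measures $\lambda_m$ determine the mechanism and any ergodic law $P$, however large $T$ is. The controlled value acts as a shadow variable, but it need not carry any information about the lost values: stationarity takes the place of completeness.

For a Markov chain with a unique stationary law and failures of finite memory there is an elementary explanation, since the transition into a controlled instant is observed without bias. For a general sequence this argument is not available. Whether a stretch is recorded depends on unobserved values before it, and these may influence everything that follows. Nor is a stationary law determined by its conditional law given the infinite past (Bramson and Kalikow 1993).

We use instead the following theorem of Kabanov {\it et al.} (1977); see Shiryaev (1996, Chapter VII, \S6). Hellinger distances were used to prove uniqueness of stationary laws, in a different problem, by Johansson and \"Oberg (2003). For two laws $Q$ and $R$, let $h_i^n(Q,R)$ be the squared Hellinger distance between their conditional laws of $x_n$ given $\F_i^{n-1}$.

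\begin{lemma}[Kabanov, Liptser and Shiryaev]\label{kls}
Let $Q$ and $R$ be probability measures on $\F_i^\infty$ that are equivalent on each $\F_i^n$. Then $Q\ll R$ if and only if $\sum_{n>i}h_i^n(Q,R)<\infty$ $Q$-a.s.
\end{lemma}

Section 2 proves the identification theorem and, under (R), deals with estimation from a single trajectory. Section 3 treats the extremal index and shows by examples, two of them Markovian, what happens when the assumptions are dropped. The letter $C$ denotes finite constants that may change from line to line.

\section{Model identification and parameter estimation}

The unknown parameters are now the law $P$ and the function $a$. We first show that the data separate them.

\begin{theorem}\label{ident}
Consider two systems with the same period $T$ that satisfy (F), with stationary laws $P$ and $Q$ and mechanisms $a$ and $b$. Suppose they have the same measures $\lambda_m$, $m\ge1$. Then $P$ and $Q$ are equivalent on $\F_1^\infty$, and $a=b$ almost surely under both. If $P$ is ergodic, then $P=Q$.
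\end{theorem}

\begin{proof}
We may use the same $L$ and $\delta_l$ for both systems. Put
\[
\rho=a/b,\qquad\rho^{(l)}=a^{(l)}/b^{(l)},\qquad\rho_k=\rho^{(k-1)}\circ S^{kT},\quad k>L.
\]
Then $\rho_k$ is $\F_{T+1}^{kT-1}$-measurable, and $|\log\rho_k-\log\rho\circ S^{kT}|\le2\delta_{k-1}$.

\smallskip{\it Step 1: the likelihood ratio.} For $m\ge L$ let
\[
\tau_m=p_m\Big/\prod_{k=L+1}^m a^{(k-1)}\circ S^{kT},\qquad \bar\tau_m=E_P[\tau_m\mid\G_m].
\]
By (\ref{F1}) and (\ref{F2}), $|\log(\tau_m/\tau_{m-1})|\le2\delta_{m-1}$. So, outside a $P$-null set, $\tau_m\le C$ and $\tau_m/\tau\to1$ uniformly for some $\tau>0$. By martingale convergence, $\bar\tau_m\to E_P[\tau\mid\F_1^\infty]>0$, $P$-a.s.\ and in $L^1(P)$.

Define $\sigma_m$, $\sigma$ and $\bar\sigma_m=E_Q[\sigma_m\mid\G_m]$ in the same way for the second system. The two expressions (\ref{lambda}) for $\lambda_m$ show that $P$ and $Q$ are equivalent on $\G_m$, and that
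\begin{equation}\label{LR}
\bar\sigma_m\,dQ=\bar\tau_m\prod_{k=L+1}^m\rho_k\;dP\qquad\text{on }\G_m.
\end{equation}

{\it Step 2: we prove that}
\begin{equation}\label{super}
E_P[\rho\mid\F_{-\infty}^{-T}]\le1\qquad P\text{-a.s.}
\end{equation}
For $A\in\G_{m-1}$ we have $E_Q[\bar\sigma_m\ind_A]\le e^{2\delta_{m-1}}E_Q[\bar\sigma_{m-1}\ind_A]$. Applying (\ref{LR}) to both sides gives
\[
E_P[\bar\tau_m\rho_m\mid\G_{m-1}]\le e^{2\delta_{m-1}}\bar\tau_{m-1}.
\]
Therefore, for every $K>0$,
\[
E_P[\rho_m\wedge K\mid\G_{m-1}]\le e^{2\delta_{m-1}}+\frac{K}{\bar\tau_{m-1}}E_P\bigl[\,|\bar\tau_m-\bar\tau_{m-1}|\bigm|\G_{m-1}\bigr].
\]
By Step 1, the right side tends to 1 in $P$-probability. By stationarity, the left side has the distribution of $E_P[\rho^{(m-1)}\wedge K\mid\F_{1-mT}^{-T}]$, which converges to $E_P[\rho\wedge K\mid\F_{-\infty}^{-T}]$. This limit is thus at most 1. Letting $K\to\infty$ proves (\ref{super}).

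\smallskip{\it Step 3: comparison at the controlled instants.} Fix $j\in\{0,\ldots,T-1\}$. For $k>L$ put $\Gamma_k=E_P[\rho_k\mid\F_{1+j}^{(k-1)T}]$. By (\ref{super}), $0<\Gamma_k\le e^{2\delta_{k-1}}$. The products
\begin{equation}\label{dens}
\prod_{k=L+1}^m\frac{\rho_k}{\Gamma_k},\qquad m\ge L,
\end{equation}
form a positive $P$-martingale of mean one for the filtration $\{\F_{1+j}^{mT}\}_m$. By Kolmogorov's extension theorem, they are the local densities with respect to $P$ of a probability measure $R_j$ on $\F_{1+j}^\infty$.

For $A\in\F_{1+j}^{mT}$, relation (\ref{LR}) and the upper bounds on $\bar\tau_m$ and $\Gamma_k$ give
\[
E_Q[\sigma\ind_A]\le C\,E_Q[\bar\sigma_m\ind_A]\le C\,E_P\Bigl[\ind_A\prod_{k=L+1}^m\rho_k\Bigr]\le C\,R_j(A),
\]
with constants not depending on $m$ or $A$. The inequality between the outer terms extends to $A\in\F_{1+j}^\infty$ by the monotone class theorem. Since $\sigma>0$ $Q$-a.s., it follows that $Q\ll R_j$.

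The density (\ref{dens}) does not depend on $x_{mT}$. Hence $R_j$ and $P$ have the same conditional law of $x_{mT}$ given $\F_{1+j}^{mT-1}$. Lemma \ref{kls} now yields
\begin{equation}\label{hell}
\sum_{m>L}h_{1+j}^{mT}(Q,P)=\sum_{m>L}h_{1+j}^{mT}(Q,R_j)<\infty\qquad Q\text{-a.s.}
\end{equation}

{\it Step 4: comparison at all instants.} As both laws are stationary,
\[
h_{1+j}^{mT}(Q,P)=h_1^{mT-j}(Q,P)\circ S^j\qquad Q\text{-a.s.}
\]
So (\ref{hell}) gives $\sum_{m>L}h_1^{mT-j}(Q,P)<\infty$ $Q$-a.s. Summing over $j=0,\ldots,T-1$, we obtain $\sum_nh_1^n(Q,P)<\infty$ $Q$-a.s. The other implication of Lemma \ref{kls} shows that $Q\ll P$ on $\F_1^\infty$. By symmetry, the two laws are equivalent on $\F_1^\infty$.

\smallskip{\it Step 5: conclusion.} By this equivalence, the density of $Q$ with respect to $P$ on $\G_m$ converges $P$-a.s.\ to a positive finite limit. So do $\bar\tau_m$ and $\bar\sigma_m$. By (\ref{LR}) the same is true of $\prod_{k=L+1}^m\rho_k$, and hence $\rho_m\to1$ $P$-a.s. But $\rho_m$ has the distribution of $\rho^{(m-1)}$, which converges to $\rho$. Thus $a=b$ $P$-a.s., and by symmetry $Q$-a.s.

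Finally, let $P$ be ergodic and $A\in\G_m$. The averages $n^{-1}\sum_{i=0}^{n-1}\ind_A\circ S^i$ converge to $P(A)$ $P$-a.s., and therefore $Q$-a.s. Taking expectations under $Q$ gives $Q(A)=P(A)$.
\end{proof}

\begin{remark}
Theorem \ref{ident} also covers failures that anticipate the sequence by $q$ steps, provided the control protects the $q+1$ instants $kT-q,\ldots,kT$. The completeness of period $k$ then still depends only on values before $kT$.
\end{remark}

We turn to estimation from the first $n$ periods, and assume (R) for the rest of this section. Let $\A$ be a known class of $\F_{1-2T}^{-1}$-measurable functions with values in $[\varepsilon,1]$, which is compact for the supremum norm and contains $a$. It may be infinite-dimensional. For example, it may consist of all such functions that have a given Lipschitz constant in the variables $\arctan x_i$. We write $\|\cdot\|_P$ for the norm of $L^\infty(P)$. As $\A$ is separable, almost surely
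\begin{equation}\label{ess}
|b(S^{kT}X)-a_k|\le\|b-a\|_P\qquad\text{for all }b\in\A\text{ and all }k.
\end{equation}

We use the minimum distance method of Wolfowitz (1957). Let $\CC$ be the countable algebra generated by all shifts of the sets $\{x_0\le y\}$ and $\{b\le y\}$, where $y$ is rational and $b$ ranges over a countable dense subset of $\A$. Put $\CC_m=\CC\cap\G_m$. List the pairs $(m,A)$ with $A\in\CC_m$ as $(m_l,A_l)$, $l\ge1$, in such a way that $m_l\le l$. For a stationary law $Q$ and $b\in\A$, set
\[
\lambda_m^{Q,b}(A)=E_Q\Bigl[\ind_A\prod_{k=1}^mb\circ S^{kT}\Bigr],\qquad
\widehat\lambda_m(A)=\frac1n\sum_{k=0}^{n-m}V_{k+1}\cdots V_{k+m}\ind_A(S^{kT}X).
\]
Let $(\widehat P_n,\widehat a_n)$ minimize
\begin{equation}\label{contrast}
\sum_{l\ge1}2^{-l}\bigl|\widehat\lambda_{m_l}(A_l)-\lambda_{m_l}^{Q,b}(A_l)\bigr|
\end{equation}
to within $1/n$. Since $[0,1]^{\mathbb N}$ is a separable metric space, the choice can be made measurably from a fixed countable set of pairs $(Q,b)$.

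\begin{theorem}\label{cons}
Suppose that (R) holds, $a\in\A$, and $P$ is ergodic for $S^T$. Then, almost surely, $\|\widehat a_n-a\|_P\to0$ and $\widehat P_n(A)\to P(A)$ for every $A\in\CC$.
\end{theorem}

\begin{proof}
We can realize $V_k$ as $\ind\{\eta_k\le a_k\}$, with $\{\eta_k\}$ i.i.d.\ uniform and independent of $X$. The joint sequence of periods and indicators is therefore stationary and ergodic. So almost surely $\widehat\lambda_m(A)\to\lambda_m^{P,a}(A)$ for all $m$ and all $A\in\CC_m$. Fix such a trajectory. The contrast (\ref{contrast}) tends to zero at $(P,a)$, and hence also at $(\widehat P_n,\widehat a_n)$. Thus
\begin{equation}\label{fit}
\lambda_m^{\widehat P_n,\widehat a_n}(A)\longrightarrow\lambda_m^{P,a}(A),\qquad A\in\CC_m,\ m\ge1.
\end{equation}

Any subsequence has a further subsequence along which $\widehat a_n$ converges uniformly to some $b\in\A$, and $\widehat P_n(A)$ converges to a limit $Q(A)$ for every $A\in\CC$. The set function $Q$ is finitely additive and shift invariant. Since $\widehat a_n\ge\varepsilon$, relation (\ref{fit}) gives $Q\le\varepsilon^{-m}P$ on $\CC_m$. Hence $Q$ is countably additive on $\CC_m$ and extends to $\G_m$. These extensions are consistent and define a stationary law on $\Omega$, which agrees with $Q$ on $\CC$.

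For $A\in\CC_m$, the function $\ind_A\prod_{k=1}^mb\circ S^{kT}$ is a uniform limit of simple functions over $\CC$. We may therefore pass to the limit in (\ref{fit}), obtaining $\lambda_m^{Q,b}=\lambda_m^{P,a}$ on $\CC_m$, and so on $\G_m$. Theorem \ref{ident} gives $Q=P$ and $\|b-a\|_P=0$. The subsequence was arbitrary, so the result follows.
\end{proof}

\subsection{Weights and rates of convergence}

Even if $a$ were known, the weight $V_k/a_k$ of Horvitz and Thompson (1952) could not in general be computed, because $a_k$ involves period $k-1$, which may be incomplete. We replace it by a recursion. For $b\in\A$, write $o_k(b)=1/b(S^{kT}X)-1$ and define
\begin{equation}\label{W}
W_0=0,\qquad W_k=V_k\,(1+o_kW_{k-1}),\qquad W_{k,m}=W_k\prod_{i=k+1}^{k+m}V_i(1+o_i),
\end{equation}
all as functions of $b$. Explicitly,
\begin{equation}\label{expand}
W_k=\sum_{h=0}^{k-1}V_{k-h}\prod_{i=k-h+1}^kV_i\,o_i .
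\end{equation}
Each $o_i$ occurs only multiplied by $V_{i-1}V_i$, so these weights are observable. Also, $W_{k,m}=0$ unless the periods $k,\ldots,k+m$ are all complete. The conditional means $w_k(b)=E[W_k(b)\mid X]$ satisfy
\begin{equation}\label{mean}
w_k(b)=a_k+a_k\,o_k(b)\,w_{k-1}(b).
\end{equation}
In particular $1-w_k(a)=\prod_{i=1}^k(1-a_i)$. So the weights built from $a$ are unbiased along every trajectory, up to an exponentially small initial effect.

From now on, fix $\gamma$ such that
\begin{equation}\label{gamma}
0<\gamma\le\tfrac12,\qquad1-\varepsilon<\varepsilon^\gamma,
\end{equation}
and put $s=1/(1-\gamma)\in\,]1,2]$. Such a $\gamma$ exists for every $\varepsilon$. One may take $\gamma=1/2$ when $\varepsilon>(3-\sqrt5)/2\approx0.382$.

\begin{lemma}\label{weights}
Assume (R). The following hold for $m\ge0$, with $C$ depending only on $\varepsilon$ and $\gamma$.
\begin{enumerate}
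\item[{\bf a)}] If $c_1,\ldots,c_n$ are functions of $X$, then
\[
E\Bigl[\,\Bigl|\sum_kc_k\bigl(W_{k,m}(a)-1\bigr)\Bigr|^s\Bigm|X\Bigr]^{1/s}\le C\varepsilon^{-\gamma m}\Bigl(\sum_k|c_k|^s\Bigr)^{1/s}.
\]
\item[{\bf b)}] If $0\le(m+1)\Delta\le\varepsilon^2/2$, then
\[
E\Bigl[\sup_{b\in\A,\ \|b-a\|_P\le\Delta}|W_{k,m}(b)-W_{k,m}(a)|\Bigm|X\Bigr]\le C(m+1)\Delta .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
{\bf a)} We work conditionally on $X$, with $b=a$. Since $\|V_k/a_k\|_s=a_k^{-\gamma}$, independence gives
\[
\|W_k\|_s\le1+(1-\varepsilon)\varepsilon^{-\gamma}\|W_{k-1}\|_s .
\]
By (\ref{gamma}), $\|W_k\|_s\le C$, and so $\|W_{k,i}\|_s\le C\varepsilon^{-\gamma i}$. The variables
\[
\xi_k=W_k-1-(1-a_k)(W_{k-1}-1)
\]
are martingale differences, bounded in $L^s$. Solving this recursion for $W_k-1$, we find
\[
\sum_kc_k(W_k-1)=\sum_k\tilde c_k\xi_k-\sum_kc_k\prod_{i=1}^k(1-a_i),\qquad\tilde c_k=\sum_{h\ge k}c_h\prod_{i=k+1}^h(1-a_i).
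\]
The sum that is subtracted has modulus at most $\varepsilon^{-1}\max_k|c_k|$. Young's inequality gives $\sum|\tilde c_k|^s\le\varepsilon^{-s}\sum|c_k|^s$. For martingale differences $D_k$ and $1\le s\le2$, the inequality of von Bahr and Esseen (1965) states that $E|\sum D_k|^s\le2\sum E|D_k|^s$. This proves the case $m=0$.

For fixed $i\ge1$, the variables $W_{k,i}-W_{k,i-1}=W_{k,i-1}(V_{k+i}/a_{k+i}-1)$ are martingale differences in $k$, with $L^s$ norms at most $C\varepsilon^{-\gamma i}$. Apply the same inequality to them and sum over $i\le m$.

\smallskip{\bf b)} Put $\kappa=\Delta/\varepsilon^2$. By (\ref{ess}), $|o_i(b)-o_i(a)|\le\kappa$ for all the $b$ concerned. Now $W_{k,m}$ is a polynomial with nonnegative coefficients in the nonnegative variables $o_i$. Hence the supremum is at most $W^+_{k,m}-W_{k,m}(a)$, where $W^+$ is computed from the values $o_i(a)+\kappa$.

As in (\ref{mean}), the differences $e_k=E[W_k^+\mid X]-w_k(a)$ satisfy
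\[
e_0=0,\qquad e_k=\bigl(1-a_k(1-\kappa)\bigr)e_{k-1}+\kappa a_kw_{k-1}(a).
\]
Since $w_{k-1}(a)\le1$, induction gives $e_k\le\kappa/(1-\kappa)$. Therefore
\[
E[W^+_{k,m}-W_{k,m}(a)\mid X]\le\frac{(1+\kappa)^m}{1-\kappa}-1\le2(m+1)\kappa .\qedhere
\]
\end{proof}

We now obtain a rate when the mechanism, but not the law $P$, is parametric. Let $\A=\{a_\beta:\beta\in\Theta\}$, where $\Theta\subset\mathbb R^d$ is compact and $\beta\mapsto a_\beta$ is continuous for the supremum norm. Let $a=a_{\beta_0}$. We call the family {\it regular} if:
\begin{enumerate}
\item[(i)] $\beta_0$ is interior to $\Theta$, and near $\beta_0$ the function $a_\beta(x)$ has two continuous derivatives in $\beta$, bounded uniformly in $x$;
\item[(ii)] $\|a_\beta-a\|_P=0$ only for $\beta=\beta_0$, and the components of $\partial_\beta\log a_\beta$ at $\beta_0$ are linearly independent in $L^2(P)$.
\end{enumerate}
These are the conditions one would impose if all the $X_n$ were observed.

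The estimating equations express that the weighted data are stationary. For $l\ge1$ and $j\in\{0,1\}$, with $(m,A)=(m_l,A_l)$, let
\[
g_n^{l,j}(\beta)=\Bigl(\frac\varepsilon2\Bigr)^l\frac1n\sum_{k=1}^{n-m}\Bigl\{W_{k,m}(a_\beta)\ind_A(S^{(k-1)T+j}X)-W_{k,m-1}(a_\beta)\ind_A(S^{(k-1)T}X)\Bigr\}.
\]
These observable quantities are the coordinates of a vector $g_n(\beta)\in\ell^2$. Let $\beta^{(0)}$ be a parameter of the estimator $\widehat a_n$ of Theorem \ref{cons}, and put $\widehat J=\partial_\beta g_n(\beta^{(0)})$. As in the generalized method of moments (Hansen 1982), we iterate
\[
\beta^{(i+1)}=\beta^{(i)}-(\widehat J^*\widehat J)^{-1}\widehat J^*g_n(\beta^{(i)})
\]
and set $\widehat\beta_n=\beta^{(n)}$. If a step is undefined or leaves $\Theta$, we set $\widehat\beta_n=\beta^{(0)}$.

\begin{theorem}\label{rate}
Suppose that (R) holds with a regular family, and that the strong mixing coefficients of $\{X_n\}$ are summable. Then $\widehat\beta_n-\beta_0=O_p(n^{-\gamma})$ for every $\gamma$ satisfying (\ref{gamma}). In particular, $\widehat\beta_n$ is $\sqrt n$-consistent if $\varepsilon>(3-\sqrt5)/2$.
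\end{theorem}

\begin{proof}
{\it Step 1: the equations at $\beta_0$.} By Lemma \ref{weights} a), replacing both weights by 1 changes the average in $g_n^{l,j}(\beta_0)$ by at most $C\varepsilon^{-\gamma m}n^{-\gamma}$ in $L^1$. The remaining average is centred, by stationarity, and has variance at most $Cm/n$, by the mixing assumption. Since $m_l\le l$, summation over $l$ gives $E\|g_n(\beta_0)\|\le Cn^{-\gamma}$.

\smallskip{\it Step 2: their derivatives.} Take a small ball about $\beta_0$ on which $o_i(a_\beta)\le o_i(a)+1/2$. Insert (\ref{expand}) into $W_{k,m}$. On this ball, the derivatives of order at most two of the term with index $h$ are bounded by
\[
C(h+m+1)^2\varepsilon^{-m}\prod_{i=k-h+1}^kV_i\bigl(o_i(a)+\tfrac12\bigr).
\]
The product has expectation at most $(1-\varepsilon/2)^h$. With the factor $(\varepsilon/2)^l$, the expectations of these bounds are summable in $h$ and $l$. Thus the second derivative of $g_n$ is $O_p(1)$, uniformly on the ball. The ergodic theorem, applied for each $h$ and $l$, also shows that $\partial_\beta g_n(\beta_0)$ converges in $L^1$ to a nonrandom linear map $J:\mathbb R^d\to\ell^2$.

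To compute $Jz$ for $z\in\mathbb R^d$, put $\psi=z\cdot\partial_\beta\log a_\beta|_{\beta_0}$ and $\psi_k=\psi\circ S^{kT}$. Differentiating (\ref{mean}) at $\beta_0$ in the direction $z$ gives $w_k'=-\psi_kw_{k-1}+(1-a_k)w_{k-1}'$. Hence $w_k'+\zeta\circ S^{(k-1)T}\to0$ uniformly, where
\[
\zeta=\sum_{i\le1}\psi_i\prod_{h=i+1}^1(1-a\circ S^{hT})
\]
is bounded. With $\Psi_m=\zeta+\sum_{k=2}^m\psi_k$, the coordinate $(l,j)$ of $Jz$ is therefore
\begin{equation}\label{J}
-(\varepsilon/2)^l\bigl\{E_P[(\ind_A\circ S^j)\Psi_{m+1}]-E_P[\ind_A\Psi_m]\bigr\}.
\end{equation}

{\it Step 3: $J$ is injective.} Suppose that $Jz=0$. Taking $j=0$ in (\ref{J}) gives $E_P[\psi_{m+1}\mid\G_m]=0$ for every $m$. By stationarity and martingale convergence,
\begin{equation}\label{cent}
E_P[\psi_1\mid\F_{-\infty}^0]=0 .
\end{equation}
Taking $j=1$ gives $E_P[\Psi_{m+1}-\Psi_m\circ S\mid\F_2^{mT+1}]=0$. For $3\le k\le m$, both $\psi_k$ and $\psi_k\circ S$ are $\F_2^{mT+1}$-measurable. The other five terms of $\Psi_{m+1}-\Psi_m\circ S$ are bounded. Hence
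\begin{equation}\label{bdd}
\Bigl|\sum_{k=3}^m(\psi_k-\psi_k\circ S)\Bigr|\le C\qquad P\text{-a.s., for all }m\ge3.
\end{equation}
For $1\le i\le T$ define
\[
D_i=\bigl(E_P[\psi_1\mid\F_{-\infty}^i]-E_P[\psi_1\mid\F_{-\infty}^{i-1}]\bigr)\circ S^{-i},
\]
and extend $D_i$ with period $T$ in $i$. Since $\psi_1$ is $\F_{-\infty}^{T-1}$-measurable, $D_0=D_T=0$. By (\ref{cent}), $\psi_k=\sum_{i\in I_k}D_i\circ S^i$. So the sum in (\ref{bdd}) equals
\[
\sum_{i=2T+1}^{mT}(D_i-D_{i-1})\circ S^i .
\]
Its terms are martingale differences, and its second moment is $(m-2)\sum_{i=1}^TE_P(D_i-D_{i-1})^2$. By (\ref{bdd}) this is bounded in $m$. All the $D_i$ therefore equal $D_0=0$. Thus $\psi=0$ $P$-a.s., and $z=0$ by regularity.

\smallskip{\it Step 4: the iteration.} Strong mixing implies that $P$ is ergodic for $S^T$. By Theorem \ref{cons} and regularity, $\beta^{(0)}\to\beta_0$. Hence $\widehat J\to J$ in probability, and with probability tending to one the left inverse $\widehat J^+=(\widehat J^*\widehat J)^{-1}\widehat J^*$ exists and has norm at most $C$.

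Choose numbers $\eta_n\to0$ with $|\beta^{(0)}-\beta_0|+n^{-\gamma}=o_p(\eta_n)$. By Step 2, uniformly for $|\beta-\beta_0|\le\eta_n$,
\[
|\beta-\widehat J^+g_n(\beta)-\beta_0|=\bigl|\widehat J^+\{g_n(\beta)-\widehat J(\beta-\beta_0)\}\bigr|\le C\|g_n(\beta_0)\|+O_p(\eta_n)|\beta-\beta_0|.
\]
With probability tending to one, the iterates therefore stay in this ball, and $|\widehat\beta_n-\beta_0|\le2C\|g_n(\beta_0)\|+2^{-n}\eta_n$. Step 1 completes the proof.
\end{proof}

We do not claim that these exponents are optimal when $\varepsilon\le(3-\sqrt5)/2$.

\section{Extremal behaviour}

Write $M_{i,j}=\bigvee_{h=i}^jX_h$. The sequence has extremal index $\theta$ if, for every $\tau>0$, there are levels $u_n$ such that $n\Pr(X_0>u_n)\to\tau$ and $\Pr(M_{1,n}\le u_n)\to e^{-\theta\tau}$. This is a property of the law $P$. By Theorem \ref{ident}, for an ergodic sequence observed under (F), the law of the data determines whether $\theta$ exists and what its value is. The same holds for the limiting distribution of cluster sizes.

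Estimation needs a further argument, because it uses levels that increase with the sample size. Under Leadbetter's condition $D(u_n)$ and the condition $D^{(r+1)}(u_n)$ of Chernick {\it et al.} (1991), the extremal index is given by
\begin{equation}\label{chm}
\theta=\lim_{n\to\infty}\Pr(M_{1,r}\le u_n\mid X_0>u_n).
\end{equation}
With complete data this leads to the runs estimator, studied by Hsing (1993) and Weissman and Novak (1998). We show that the controlled data reproduce that estimator.

Let now $u_n$ be any levels and $r_n\ge1$ any run lengths, and put $m=m(n)=\lceil r_n/T\rceil$. For $1\le k\le n-m$ let
\[
\nu_k=\sum_{i\in I_k}\ind\{X_i>u_n\},\qquad c_k=\sum_{i\in I_k}\ind\{X_i>u_n\ge M_{i+1,i+r_n}\}.
\]
The complete data contain $N_n=\sum_k\nu_k$ exceedances in these periods, and their runs estimator is $\widetilde\theta_n=\sum_kc_k/N_n$. Given an estimator $\widehat a_n$ with values in $\A$, define the observable quantities
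\begin{equation}\label{thetahat}
\widehat N_n=\sum_kW_{k,m}(\widehat a_n)\,\nu_k,\qquad\widehat\theta_n=\frac1{\widehat N_n}\sum_kW_{k,m}(\widehat a_n)\,c_k ,
\end{equation}
with the convention $0/0=0$.

\begin{theorem}\label{ei}
Assume (R), let $\gamma$ satisfy (\ref{gamma}), and suppose that $\|\widehat a_n-a\|_P=O_p(\Delta_n)$ for some positive numbers $\Delta_n$. If $m\Delta_n\to0$ and $\varepsilon^mN_n\to\infty$ in probability, then
\[
|\widehat\theta_n-\widetilde\theta_n|+\Bigl|\frac{\widehat N_n}{N_n}-1\Bigr|=O_p\bigl((\varepsilon^mN_n)^{-\gamma}+m\Delta_n\bigr).
\]
In particular, let the run length be fixed and $N_n\to\infty$ in probability.
\begin{enumerate}
\item[{\bf a)}] Under the assumptions of Theorem \ref{cons}, and with its estimator, $\widehat\theta_n$ is consistent for $\theta$ whenever $\widetilde\theta_n$ is.
\item[{\bf b)}] Under the assumptions of Theorem \ref{rate}, and with $\widehat a_n=a_{\widehat\beta_n}$, we have $\widehat\theta_n-\widetilde\theta_n=O_p(N_n^{-\gamma})$. This is $O_p(N_n^{-1/2})$ if $\varepsilon>(3-\sqrt5)/2$.
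\end{enumerate}
\end{theorem}

\begin{proof}
Since $0\le c_k\le\nu_k\le T$, we have $(\sum_kc_k^s)^{1/s}\le T^\gamma N_n^{1-\gamma}$. Lemma \ref{weights} a) and Markov's inequality, conditionally on $X$, give
\[
\frac1{N_n}\sum_kc_k\bigl(W_{k,m}(a)-1\bigr)=O_p\bigl((\varepsilon^mN_n)^{-\gamma}\bigr).
\]
For large fixed $K$, the event $\|\widehat a_n-a\|_P\le K\Delta_n$ has probability as close to one as we wish. Lemma \ref{weights} b) applies with $\Delta=K\Delta_n$ for large $n$, and yields
\[
\frac1{N_n}\sum_kc_k\,|W_{k,m}(\widehat a_n)-W_{k,m}(a)|=O_p(m\Delta_n).
\]
Both estimates also hold with $\nu_k$ in place of $c_k$. This gives the bound for $\widehat N_n/N_n$, which therefore tends to one. Since $\widetilde\theta_n\le1$, the bound for the ratio in (\ref{thetahat}) follows.

For a), Theorem \ref{cons} provides some sequence $\Delta_n\to0$. For b), take $\Delta_n=n^{-\gamma}$ and note that $N_n\le nT$.
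\end{proof}

\begin{example}[{\bf ARMAX sequence}]
We return to Example \ref{ex1}, with $\Theta=[0,1/5]^3$. The mechanism is affine in $\beta$, and its two indicators take all four pairs of values with positive probability. So the family is regular. Since $\varepsilon=2/5$, we may take $\gamma=1/2$.

For $j\ge2$ write $X_j=t^{j-1}X_1\vee X_j'$, where the variables $X_j'=\bigvee_{i=2}^j(1-t)t^{j-i}Z_i$ are independent of $\{X_i\}_{i\le1}$. Outside an event of probability $t^{j-1}$, we have $X_i=X_i'$ for all $i\ge j$. The strong mixing coefficients are therefore summable.

Take $r_n=1$, $u_n\to\infty$ and $u_n/n\to0$. Replacing $X$ by $X'$ changes the indicators of $\{X_j>u_n\}$ and $\{X_j>u_n\ge X_{j+1}\}$ only if $t^{j-1}X_1>u_n$. This has probability at most $t^{j-1}/u_n$. Summing covariances, we see that $N_n$ and $\sum_kc_k$ have variances $O(n/u_n)$. Moreover,
\[
\Pr(X_0>u)=1-e^{-1/u},\qquad\Pr(X_0>u\ge X_1)=e^{-1/u}-e^{-(2-t)/u}.
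\]
Hence $\widetilde\theta_n=1-t+O_p(\sqrt{u_n/n}+1/u_n)$. By Theorem \ref{ei} b), also
\[
\widehat\theta_n=1-t+O_p\bigl(\sqrt{u_n/n}+1/u_n\bigr).
\]
The estimator uses neither the value of $\beta$ nor the ARMAX structure.
\end{example}

We finish by showing that identification rests on the control, on the exclusion of the next controlled value from the mechanism, and on fading memory. Each example below concerns all the data $(U_n,U_nX_n)$, and not only the complete periods.

\begin{theorem}\label{sharp}
Let $T\ge2$. There are two stationary 1-dependent Markov chains, with the same continuous margins and with extremal indices $15/16$ and $31/32$, which produce identically distributed data under suitable failures of either of the following kinds.
\begin{enumerate}
\item[{\bf a)}] There is no control. Given $X$, the $U_n$ are independent, and $\Pr(U_n=1\mid X)$ is a function of $(X_{n-1},X_n)$ with values in $[1/8,1/2]$.
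\item[{\bf b)}] There is a control, and (R) holds except that $a_k$ also depends on $X_{kT}$.
\end{enumerate}
Furthermore, there are two different stationary ergodic laws which produce identically distributed data under suitable failures of the following kind.
\begin{enumerate}
\item[{\bf c)}] There is a control, and (R) holds except that $a$ is only $\F_{-\infty}^{-1}$-measurable.
\end{enumerate}
\end{theorem}

\begin{proof}
For $i\ge0$, let $\mu$ spread the mass $\mu_i=1/(2(i+1)(i+2))$ uniformly over each of the intervals $A_i=\,]i,i+\frac12]$ and $B_i=\,]i+\frac12,i+1]$. This is a probability measure with tail $\overline F(i)=1/(i+1)$. Define
\[
K(x,y)=\sum_{i\ge1}\bigl(\ind_{A_i}(x)-4\mu_i\ind_{A_0}(x)\bigr)\bigl(\mu_i^{-1}\ind_{B_i}(y)-4\,\ind_{B_0}(y)\bigr).
\]
Then $K\ge-4$. Let $*$ denote composition of kernels with respect to $\mu$. Each factor in the sum has integral zero, and the sets $A_i$ are disjoint from the sets $B_j$. Hence
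\begin{equation}\label{nil}
K*1=1*K=K*K=0.
\end{equation}
For $c\in\{1/8,1/16\}$, the function $f_c=1+cK$ is thus a transition density with stationary law $\mu$. As $f_c*f_c=1$, the stationary chain is 1-dependent.

At integer levels $u\ge1$,
\[
\Pr(X_0>u,X_1>u)=\overline F(u)^2+c\overline F(u)/2 .
\]
By monotonicity, $\Pr(X_1>u\mid X_0>u)\to c/2$ as $u\to\infty$ through the reals. A 1-dependent sequence satisfies $D(u_n)$ and $D^{(2)}(u_n)$ at normalized levels, so (\ref{chm}) gives $\theta=1-c/2$. Put $\pi_c=f_{1/8}/(4f_c)$, and note that $1/8\le\pi_c\le1/2$.

\smallskip{\bf a)} Record $X_n$ with probability $\pi_c(X_{n-1},X_n)$. A recorded step has kernel $G=f_{1/8}/4$, and a lost step has kernel $H=f_c-G=\frac34+(c-\frac1{32})K$. By (\ref{nil}), $H^{*j}*G=(3/4)^j/4$ and $H^{*j}*1=(3/4)^j$ for $j\ge1$. The density of any finite record is a product of such constants and of factors $G$. It does not depend on $c$.

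\smallskip{\bf b)} Record all the uncontrolled values of period $k$ with probability $\prod_{i\in I_k}\pi_c(X_{i-1},X_i)$, and otherwise lose them all. Given the preceding controlled value, a complete period has subprobability density $4^{-T}\prod_{i\in I_k}f_{1/8}(x_{i-1},x_i)$. In an incomplete period, the controlled value has subprobability density $f_c^{*T}-4^{-T}f_{1/8}^{*T}=1-4^{-T}$. Neither depends on $c$.

\smallskip{\bf c)} Let $\alpha$ be irrational and $\Phi$ uniform on $[0,1[$. Given $\Phi$, let the $X_n$ be independent, with densities
\[
q_n(x)=1+\tfrac12x\cos2\pi(\Phi+n\alpha)
\]
with respect to the uniform law on $[-1,1]$. This sequence is stationary and ergodic. Almost surely $n^{-1}\sum_{j=1}^nX_{-j}e^{2\pi\mathrm ij\alpha}\to e^{2\pi\mathrm i\Phi}/12$, so $\Phi$ is a function of the past.

Record all the uncontrolled values of period $k$ with probability
\[
a_k=2^{1-T}\Big/\prod_{j=1}^{T-1}q_{kT-j}(X_{kT-j})\in[3^{1-T},1],
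\]
and otherwise lose them all. Given $\Phi$, the $V_k$ are then i.i.d.\ Bernoulli$(2^{1-T})$ and the recorded uncontrolled values are independent and uniform. The controlled values are independent of these and have densities $q_{kT}$. So the law of the data is unchanged when $\alpha$ is replaced by $\alpha+1/T$. The law of $X$ does change, because $E[X_0X_1]=\cos(2\pi\alpha)/72$.
\end{proof}

Theorems \ref{ident} and \ref{sharp} leave open the case of a memory that fades but is not summable.

\end{document}
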